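\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\area}{area}
\newcommand{\eps}{\varepsilon}
\newcommand{\LO}{\textsc{LeadingOnes}}
\newcommand{\Extend}{\texttt{Extend}}
\newcommand{\Promote}{\texttt{Promote}}

\begin{document}

\title{The Query Complexity of LeadingOnes with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \LO{} problem, a permutation-based variant of Mastermind, a query
$x\in\{0,1\}^n$ is answered with the length of the longest prefix on which $x$
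agrees with a secret string $z$, the positions being read in a secret order.
Afshani, Agrawal, Doerr, Doerr, Larsen, and Mehlhorn showed that, with unlimited
memory, finding $z$ takes $\Theta(n\log\log n)$ randomized queries.

We determine the randomized query complexity for every memory large enough to hold one
query and its score. With $n\log_2 3-\Delta$ bits of memory, $\Delta\ge0$, it is
\[
  \Theta\bigl(n\log\log n+\Delta^{5/2}/\sqrt n\bigr).
\]
Thus the complexity drops from quadratic to almost linear at a sharp threshold
of $\log_2 3$ bits per position. In particular, we prove the conjecture of Doerr
and Lengler that every algorithm storing a single search point needs
$\Omega(n^2)$ queries. We also show that two stored search points suffice for
the optimal $O(n\log\log n)$ queries, and that deterministic strategies have
the same memory threshold.
\end{abstract}

\section{Introduction}

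\emph{Query complexity} counts the questions needed to uncover a secret. It
normally assumes that no answer is ever forgotten. The heuristics used in
\emph{black-box optimization} are far from this ideal: local search and
simulated annealing keep one search point, and an evolutionary algorithm keeps
a small population.

When such heuristics are much slower than the best query strategy, one would
like to know whether they use their memory badly or simply have too little of
it. We answer this question for one of the standard benchmark problems of the
field, by determining how its query complexity depends on the size of the memory.

\subsection{Problem Description and Summary of Main Results}

Write $[n]:=\{1,\dots,n\}$ and $[0..n]:=\{0,\dots,n\}$. All logarithms written
$\log$ are binary. A secret of the \LO{} problem, called
\textsc{HiddenPermutation} in~\cite{AADDLM}, consists of a string
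$z\in\{0,1\}^n$ and a permutation $\pi$ of $[n]$. The \emph{score} of a query
$x\in\{0,1\}^n$ is
\[
  f_{z,\pi}(x):=\max\{i\in[0..n]\mid x_{\pi(j)}=z_{\pi(j)}\text{ for all }j\le i\}.
\]
The cost of a strategy is the number of queries until it asks $z$. We allow it
to carry $S$ bits from one query to the next, and we call
\[
  \Delta:=\max\{0,\;n\log 3-S\}
\]
its \emph{deficit}. We prove that
\begin{compactenum}[\hspace{\parindent}(1)]
\item for every $S\ge n+\log(n+2)$, the randomized query complexity is
  $\Theta(n\log\log n+\Delta^{5/2}/\sqrt n)$, cf.~Sections~\ref{sec:upper}
  and~\ref{sec:lower};
\item the memory-restricted black-box complexity is $\Theta(n^2)$ if one search
  point may be stored, and $\Theta(n\log\log n)$ if two or more may be stored,
  cf.~Corollary~\ref{cor:one} and Theorem~\ref{thm:two};
\item for every $S\ge n+3\log n$, the deterministic query complexity is
  $O(n\log n+\Delta^2)$ and $\Omega(n\log n+\Delta^2/\log^2(4n/\Delta))$,
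  cf.~Section~\ref{sec:det}.
\end{compactenum}
All hidden constants are independent of $n$ and $S$. The lower limits on $S$
exclude little, since $n-\omega(\log n)$ bits force a superpolynomial number of
queries (Section~\ref{sec:prelim}).

By (1), $n\log 3\approx1.585\,n$ bits are asymptotically as good as unlimited
memory. With $(\log 3-\eps)n$ bits, for any fixed $\eps>0$, no strategy beats
local search by more than a constant factor. This lower bound holds with
probability $1-e^{-\Omega(n)}$ on a random secret, and already for the task of
reaching the score $2n/3$. The bounds in (3) do not quite match, but they give
the same threshold. They also show that randomization saves a polynomial factor
close to it: for $\Delta=n^{3/5}$, the two complexities are $O(n\log\log n)$ and
$\Omega(n^{6/5}/\log^2n)$.

The threshold has a simple explanation. The queries of score at least $k$ form
a subcube, which is described by a word in $\{0,1,*\}^n$. There are $3^n$ such
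words, and most of them fix about $2n/3$ positions. We show that a fast strategy
must store this word almost completely, whatever encoding it uses. The main tool
is a counting inequality (Section~\ref{sec:count}) that limits the number of
subcubes which a single memory state can explore quickly. A deficit of $\Delta$
affects about $\sqrt{n\Delta}$ values of $k$, and each of them costs about
$\Delta^2/n$ queries.

\subsection{Origin of the Problem and Related Work}

Black-box complexity was introduced by Droste, Jansen, and Wegener~\cite{DJW};
see~\cite{Survey} for a survey. They also proposed to bound the number of stored
search points, in order to obtain lower bounds closer to the behavior of actual
heuristics. For two-color Mastermind they conjectured that a memory of one search
point raises the complexity to $\Theta(n\log n)$. Doerr and
Winzen~\cite{DWmemory} showed that it remains $\Theta(n/\log n)$, because a
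strategy can write notes into the stored string. Any lower bound in this model
has to withstand such encodings.

On \LO, the common heuristics need $\Theta(n^2)$ queries, and Lehre and
Witt~\cite{LW} proved that no unary unbiased algorithm does better. Faster
strategies were found in~\cite{DJKLWW} and~\cite{DWbarrier}, with $O(n\log n)$
and $O(n\log n/\log\log n)$ queries. Afshani et al.~\cite{AADDLM} then settled
the case of unlimited memory: the complexity is $\Theta(n\log n)$ for
deterministic and $\Theta(n\log\log n)$ for randomized strategies.

The closest earlier result is due to Doerr and Lengler~\cite{DL}. They proved an
$\Omega(n^2)$ bound for $(1+1)$ \emph{elitist} algorithms, which store one search
point and must discard every query of lower score. They conjectured that the
memory restriction alone implies this bound, and the conjecture is recorded as
open in~\cite[Section~1.2]{AADDLM}. To our knowledge, the best lower bound without
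elitism was the $\Omega(n\log\log n)$ that holds for unlimited memory. Dropping
elitism creates two difficulties. The stored string need not have a good score,
so all of it is available for notes. Moreover, the strategy can use the exact
scores of bad queries, each of which may carry $\log n$ bits.

Several of our ingredients come from earlier work. From~\cite{DL} we take the
plan of bounding the time spent on each score, the insight that the memory is too
small to locate the positions that are still free, and the idea of scanning the
flipped positions of a query until a significant one appears. Restarting a
computation from every memory state and taking a union bound goes back to
Borodin and Cook~\cite{BC}. Our randomized strategy uses the levels of doubly
exponential capacity of~\cite{AADDLM}, and their way of recovering from failures.
We replace their random candidate sets by universal hashing~\cite{CW} and their
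size reduction by a deterministic sweep, which keeps the workspace small. The
alternation between a query string and a storage string in
Section~\ref{sec:two} follows~\cite{DWmemory}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is sufficiently large and $f$ stands for $f_{z,\pi}$. We call the
arguments of $\pi$ \emph{indices} and its values \emph{positions}.

A \emph{strategy with $S$ bits of memory} has at most $2^S$ states, one of which
is initial. In each step it draws fresh random bits and asks a query that depends
on its state and on these bits. Its next state depends on the old state, the
bits, and the score. Computation within a step is free. A \emph{deterministic}
strategy uses no random bits. The complexity of a strategy is its expected cost
on the worst secret.

A \emph{$(\mu+1)$ memory-restricted algorithm}~\cite{DJW,DWmemory} stores an
unordered collection of at most $\mu$ earlier queries with their scores, and
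nothing else. It samples a query from a distribution that depends on this
collection, learns the score, and decides which of the at most $\mu+1$ pairs to
keep. For $\mu=1$ there are at most $2^n(n+1)+1$ states, so $S=n+\log(n+2)$ bits
suffice. An example is \emph{randomized local search}, which flips one random
position and keeps the result if the score has increased. Each step succeeds with
probability $1/n$, so its complexity is at most $n^2+1$.

We use the following result only for the terms $n\log n$ and $n\log\log n$ of our
lower bounds.

\begin{theorem}[Afshani et al.~\cite{AADDLM}]\label{thm:known}
With unlimited memory, identifying $(z,\pi)$ requires $\Omega(n\log n)$ queries
deterministically and $\Omega(n\log\log n)$ expected queries with randomization.
\end{theorem}

The same bounds hold for asking $z$, because the scores of the $n$ neighbors of
$z$ reveal $\pi$.

\paragraph{Programs.}
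A \emph{program} is a deterministic strategy whose rules may also depend on the
number of the current step. Its \emph{nodes} are the pairs of a step number and a
state. Each node has a query and, for every score in $[0..n]$, a successor.
Fixing all random bits of a strategy yields a program with the same states. Our
lower bounds concern programs, so they remain valid if a clock and all past
random bits are provided for free. A node is \emph{early} if its step number is
at most $n^2$. There are at most $n^22^S$ early nodes.

Over all secrets, a program asks at most $T2^S$ different queries in its first
$T$ steps. It therefore finds a uniformly random $z$ in this time with
probability at most $T2^{S-n}$. This is why memories much smaller than $n$ bits
are of little use.

\paragraph{Prefixes.}
Let $P_k:=\{\pi(1),\dots,\pi(k)\}$. The \emph{$k$-prefix} $\omega$ of a secret
consists of the sequence $(\pi(1),\dots,\pi(k))$ and the bits of $z$ on $P_k$. It
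determines the truncated score $f^\omega:=\min\{f,k\}$. Every $k$-prefix has
$2(n-k)$ extensions to a $(k+1)$-prefix. The number of $k$-prefixes is $k!\,N_k$,
where
\[
  N_k:=\binom nk2^k
\]
is the number of words in $\{0,1,*\}^n$ with exactly $k$ letters other than $*$.

\begin{lemma}\label{lem:binomial}
For all $k\in[0..n]$ and $\Delta\ge0$,
\[
  N_k\ge\frac{3^n}{n+1}\,2^{-7(k-2n/3)^2/n}
  \qquad\text{and}\qquad
  \sum_{j:\,|j-2n/3|\ge\sqrt{n\Delta}}N_j\le2\cdot3^n4^{-\Delta}.
\]
\end{lemma}

\begin{proof}
The numbers $N_k/3^n$ form the binomial distribution with parameters $n$ and
$q=2/3$. Hoeffding's inequality bounds the sum by $2\cdot3^ne^{-2\Delta}$, which
gives the second claim. For the first, put $p=k/n$ and use the standard estimate
$N_k/3^n\ge e^{-nD}/(n+1)$, where $D=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$.
From $\ln t\le t-1$ we get $D\le(p-q)^2/(q(1-q))=\frac92(p-q)^2$, and
$\frac92\log e<7$.
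\end{proof}

\section{What One Memory State Can Know}\label{sec:count}

Fix a program and $k\in[n-1]$. Let $v$ be a node with query $x^0$, and let
$\omega$ be a $k$-prefix. We say that $v$ \emph{fits} $\omega$ if
$f^\omega(x^0)=k$. In this case, start the program at $v$ and answer all queries
according to $f^\omega$. We call the resulting sequence of queries
$x^0,x^1,x^2,\dots$ the \emph{trial run} of $v$ on $\omega$. It is defined whether
or not an actual run reaches $v$.

The \emph{exposure time} of a position $p\notin P_k$ is
\[
  \ex(p):=\min\{t\ge1\mid f^\omega(x^t)=k\text{ and }x^t_p\ne x^0_p\},
\]
or $\infty$ if there is no such $t$. Let $u_t=u_t(v,\omega)$ be the number of
positions $p\notin P_k$ with $\ex(p)>t$. Then $n-k=u_0\ge u_1\ge\dots$.

For an actual run, let $\tau_k$ be the number of the first step with score at
least $k$, and let $v_k$ be the node of this step, if there is one. All earlier
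scores are smaller than $k$. Hence $\tau_k$ and $v_k$ depend only on the
$k$-prefix of the secret, and $v_k$ fits this prefix. The next lemma says that a
wrong bit in position $\pi(k+1)$ stays wrong until that position is exposed.

\begin{lemma}\label{lem:delay}
Consider a secret with $k$-prefix $\omega$ and $\tau_k<\infty$, and the trial run
of $v_k$ on $\omega$. If $p=\pi(k+1)$ and $z_p\ne x^0_p$, then
$\tau_{k+1}\ge\tau_k+\ex(p)$.
\end{lemma}

\begin{proof}
Let $0\le t<\ex(p)$. If $f^\omega(x^t)<k$, then $f(x^t)=f^\omega(x^t)$. Otherwise
$x^t_p=x^0_p\ne z_p$, so $f(x^t)=k=f^\omega(x^t)$. By induction on $t$, the actual
run asks $x^t$ in step $\tau_k+t$ and receives a score of at most $k$.
\end{proof}

We now show that a node can expose the positions outside $P_k$ quickly for only
few prefixes. As motivation, suppose that the trial run flips the positions of
$x^0$ one at a time and notes only whether the score drops. Then the sequence
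$(u_t)$ determines $P_k$. A non-increasing sequence with sum at most $a^2$ is an
integer partition, and there are only $2^{O(a)}$ of these. Each set $P_k$ has $k!$
orders, so at most $k!\,2^{O(a)}$ prefixes satisfy $\sum_tu_t\le a^2$. The
following inequality leads to the same bound for arbitrary queries and exact scores.

\begin{theorem}\label{thm:count}
Let $v$ be a node, let $0=t_0<t_1<\dots<t_r$ be integers, and let
$b_i:=t_{i+1}-t_i$. Then
\begin{equation}\label{eq:count}
  \sum_{\omega}\binom{k+u_{t_r}}{k}^{-1}\prod_{i=0}^{r-1}\binom{b_i+u_{t_i}}{b_i}^{-2}\le k!\,,
\end{equation}
where the sum is over all $k$-prefixes $\omega$ that $v$ fits and
$u_t=u_t(v,\omega)$.
\end{theorem}

\begin{proof}
A prefix that $v$ fits is determined by its sequence $(\pi(1),\dots,\pi(k))$,
since its bits are those of $x^0$. We describe a random experiment that has no
access to a secret and either gives up or outputs a sequence of $k$ positions. We
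show that it outputs the sequence of $\omega$ with probability at least $1/k!$
times the term of $\omega$ in~\eqref{eq:count}. These probabilities add up to at
most one, which proves the theorem.

\emph{The experiment.} Choose a uniformly random linear order $\prec$ on $[n]$.
Start the program at $v$ and answer $x^0$ with $k$. The later scores are invented,
in batches. Batch $i$, for $0\le i<r$, consists of the $b:=b_i$ queries numbered
$t_i+1,\dots,t_{i+1}$.

At the beginning of a batch, let $Q$ be the set of positions on which all queries
answered with $k$ so far agree. Put $u:=|Q|-k$, and give up if $u<0$. Write
$Q=\{q_1\prec\dots\prec q_{k+u}\}$, and regard no position as crossed out. Draw,
independently and uniformly at random,
\begin{compactitem}
\item a word $\xi$ consisting of $b$ ones and $u$ zeros, and
\item a $k$-element subset $\{y'_1<\dots<y'_k\}$ of $[k+u]$.
\end{compactitem}
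To answer a query $x$ of the batch, scan in the order $\prec$ those positions of
$Q$ in which $x$ differs from $x^0$ and which are not crossed out. For each of
them read the next unread letter of $\xi$. If the letter is $0$, cross the position
out and continue. If it is $1$, stop the scan; if the current position is $q_y$
and $y=y'_j$, answer $j-1$. If the scan ends without reading a $1$, answer $k$.
Give up if $\xi$ has no letter left or if the required $j$ does not exist.

After the last batch, compute $Q$ once more, and give up if $|Q|<k$. Choose a
uniformly random $k$-element subset of $Q$ and output it in the order $\prec$.

\emph{The success probability for a fixed order.} Fix a prefix $\omega$ that $v$
fits. Let $\mathcal E$ be the event $\pi(1)\prec\dots\prec\pi(k)$, which has
probability $1/k!$. From the trial run of $v$ on $\omega$ define
\[
  Q_i:=P_k\cup\{p\notin P_k\mid\ex(p)>t_i\},\qquad
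  J_i:=\{f^\omega(x^t)+1\mid t_i<t\le t_{i+1}\}\cap[k].
\]
These sets do not depend on $\prec$, and we have $|Q_i|=k+u_{t_i}$ and
$|J_i|\le b_i$. Let $y_{i,j}$ be the rank of $\pi(j)$ in $Q_i$ with respect to
$\prec$, and let $Y_i:=(y_{i,j})_{j\in J_i}$. Finally, let $\varphi_i$ be the
probability mass function of $(y'_j)_{j\in J_i}$ when $\{y'_1<\dots<y'_k\}$ is a
uniformly random subset of $[k+u_{t_i}]$ of size $k$.

Fix an order satisfying $\mathcal E$, and suppose that all scores before batch
$i$ agree with the trial run. Then $Q=Q_i$ and $u=u_{t_i}$. Carry out the scans on
the queries of batch $i$ of the trial run, but instead of reading letters, write a
$1$ for each position in $P_k$ and a $0$ for each other position. Every query
produces at most one $1$, and every position of $Q_i\setminus P_k$ produces at
most one $0$. The result can therefore be padded to a word with $b_i$ ones and
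$u_{t_i}$ zeros.

Suppose that $\xi$ is this word and that $(y'_j)_{j\in J_i}=Y_i$. By $\mathcal E$,
the scan of a query with true score $j-1<k$ stops at $\pi(j)$, whose rank in $Q$
is $y_{i,j}=y'_j$. The scan of a query with true score $k$ reads no $1$. By
induction over the batch, all its queries and scores agree with the trial run.
If this happens in every batch, the final set $Q$ is $Q_r$, and the output is
right if the subset chosen from it is $P_k$. Thus, for the fixed order, the
sequence of $\omega$ is output with probability at least
\begin{equation}\label{eq:fixedorder}
  \binom{k+u_{t_r}}{k}^{-1}\prod_{i=0}^{r-1}\binom{b_i+u_{t_i}}{b_i}^{-1}\varphi_i(Y_i).
\end{equation}

\emph{Averaging over the order.} Conditioned on $\mathcal E$, the ranks
$y_{i,1}<\dots<y_{i,k}$ form a uniformly random $k$-element subset of
$[k+u_{t_i}]$. So $Y_i$ has the distribution $\varphi_i$, and
$\E[-\log\varphi_i(Y_i)\mid\mathcal E]$ is the entropy of $\varphi_i$. The numbers
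$y_{i,j}-j$, $j\in J_i$, form a non-decreasing sequence in $[0..u_{t_i}]$ of length
$|J_i|\le b_i$. Hence $Y_i$ takes at most $\binom{b_i+u_{t_i}}{b_i}$ values, and its
entropy is at most the logarithm of this number. Jensen's inequality, which
needs no independence between the batches, gives
\[
  \E\Bigl[\prod_{i=0}^{r-1}\varphi_i(Y_i)\Bigm|\mathcal E\Bigr]
  \ge2^{\sum_i\E[\log\varphi_i(Y_i)\mid\mathcal E]}
  \ge\prod_{i=0}^{r-1}\binom{b_i+u_{t_i}}{b_i}^{-1}.
\]
Together with~\eqref{eq:fixedorder} and $\Pr[\mathcal E]=1/k!$, this is the
claimed probability.
\end{proof}

Let $H$ be the power of two with $n\le H<2n$. If $v$ fits $\omega$, we define
\[
  \area(v,\omega):=\sum_{t=0}^{H-1}u_t=\sum_{p\notin P_k}\min\{\ex(p),H\}.
\]

\begin{corollary}\label{cor:area}
For every node $v$ and every $a>0$, there are at most $k!\,2^{80a}$ $k$-prefixes
$\omega$ such that $v$ fits $\omega$ and $\area(v,\omega)\le a^2$.
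\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:count} with $r=\log H$ and $t_i=2^i-1$, so that $b_i=2^i$.
It suffices to show that each such prefix contributes at least $2^{-80a}$ to the
sum. Since $k\le2^r$, it contributes at least $\prod_{i=0}^rC_i^{-2}$, where
$C_i:=\binom{2^i+u_{t_i}}{2^i}$.

The sequence $(u_t)$ is non-increasing, so $u_{t_i}\le a^2/2^i$. Put
$\rho_i:=\max\{a/2^i,2^i/a\}\ge1$. Of the two numbers $2^i$ and $u_{t_i}$, one, say
$m$, is at most $a/\rho_i$, and the other, say $m'$, is at most $a\rho_i$. We have
$C_i\theta^m(1-\theta)^{m'}\le1$ for every $\theta\in(0,1)$. With
$\theta=1/(1+\rho_i^2)$ this yields
\[
  \ln C_i\le\frac a{\rho_i}\ln(1+\rho_i^2)+a\rho_i\ln(1+\rho_i^{-2})
  \le\frac a{\rho_i}\bigl(\ln2+4\ln\sqrt{\rho_i}+1\bigr)\le\frac{4a}{\sqrt{\rho_i}}.
\]
The indices with $2^i\le a$ and those with $2^i>a$ each give a geometric series.
Therefore $\sum_i\ln C_i\le8a/(1-2^{-1/2})<40a\ln2$, as required.
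\end{proof}

\section{Deterministic Complexity}\label{sec:det}

We begin with deterministic strategies, for which both directions are simpler.
For $\Delta=0$, the fraction in the following theorem is read as $0$.

\begin{theorem}\label{thm:det}
Let $S\ge n+3\log n$. The deterministic query complexity of \LO{} with $S$ bits of
memory is $O(n\log n+\Delta^2)$ and
$\Omega\bigl(n\log n+\Delta^2/\log^2(4n/\Delta)\bigr)$.
\end{theorem}

All our upper bounds use the same data structure. Let $B\subseteq[n]$. A
\emph{$(B,k)$-record} is a word $w\in\{0,1,*\}^n$ such that $w_p=z_p$ for all
$p\in P_k$, and $w_p=*$ if and only if $p\notin P_k\cup B$. The positions with
$w_p=*$ are its \emph{stars}. We call $B$ the \emph{blind set}, because the record
does not show which positions of $B$ belong to $P_k$. If $|B|\ge4\Delta$, the
number of words without a star in $B$ is
\begin{equation}\label{eq:blind}
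  3^n(2/3)^{|B|}\le3^n4^{-\Delta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For the \emph{upper bound} we may assume $\Delta\ge\sqrt n$, since a strategy need
not use all of its memory. Give the positions distinct binary \emph{labels} of length
$L:=\lceil\log n\rceil$. Fix a blind set $B$ of size $\min\{n,\lceil4\Delta\rceil\}$
and start with the $(B,0)$-record that is $0$ on $B$.

We turn a $(B,k)$-record $w$ into a $(B,k+1)$-record as follows. Ask the strings
$w[0]$ and $w[1]$, where $w[\beta]$ has the bit $\beta$ in place of every star.
Both scores are at least $k$.

\emph{Case 1: exactly one score equals $k$.} This happens if and only if
$\pi(k+1)$ is a star, and it reveals $\beta:=z_{\pi(k+1)}$. To learn one bit of the
label of $\pi(k+1)$, put $\beta$ on the stars whose label has a $1$ there, and
$1-\beta$ on the other stars. The score exceeds $k$ if and only if the bit is $1$.
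After $L$ such queries we know $\pi(k+1)$ and write $\beta$ into $w$.

\emph{Case 2: otherwise.} Then $\pi(k+1)\in B$. If both scores exceed $k$, then $w$
is already a $(B,k+1)$-record. If both equal $k$, we go through the positions
$p\in B$ and ask $w[0]$ with position $p$ flipped. The score exceeds $k$ exactly
for $p=\pi(k+1)$, and we adopt this flip in $w$.

Case 2 occurs $|B|$ times, and the $(B,n)$-record is $z$. The cost is thus at most
$n(L+2)+|B|^2+1=O(n\log n+\Delta^2)$. Besides $w$ we store $O(\log n)$ bits. If
$4\Delta\le n$, there are at most $3^n4^{-\Delta}n^{O(1)}\le2^S$ states
by~\eqref{eq:blind}. Otherwise $B=[n]$ and Case 1 never occurs. We then store
only $w$, $k$, $p$, and a constant number of flags, which fit into $n+3\log n$ bits.

For the \emph{lower bound}, Theorem~\ref{thm:known} provides the first term, so
we may again assume $\Delta\ge\sqrt n$. Put $\Lambda:=\log(4n/\Delta)\ge1$ and
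$b:=\lfloor\Delta/(200\Lambda)\rfloor\ge1$. We show that some secret requires $b^2$
queries. The function $t\mapsto t\log(6n/t)$ increases on $(0,n]$, so
\begin{equation}\label{eq:b}
  \log\binom{n+b}{b}\le b\log\frac{6n}{b}
  \le\frac{\Delta}{200\Lambda}\bigl(\Lambda+\log(300\Lambda)\bigr)\le\frac\Delta{10}.
\end{equation}
Let $k_i:=\lceil2n/3\rceil-b+i$ for $0\le i\le b$, and consider $k=k_i$ with
$i<b$. Call a $k$-prefix $\omega$ \emph{quick} if some early node $v$ fits it and
has $u_b(v,\omega)\le b$. By Theorem~\ref{thm:count} with $r=1$ and $t_1=b$, and
by~\eqref{eq:b}, one node makes at most $k!\binom{n+b}b^3\le k!\,2^{3\Delta/10}$
prefixes quick. As $7(k-2n/3)^2/n\le7b^2/n\le\Delta/10$,
Lemma~\ref{lem:binomial} bounds the fraction of quick $k$-prefixes by
\[
  n^22^S2^{3\Delta/10}/N_k\le n^2(n+1)2^{-6\Delta/10}\le2^{-\Delta/2}.
\]

Let $g_i$ be the fraction of $k_i$-prefixes with $\tau_{k_i}\ge ib$, so that
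$g_0=1$. Take such a prefix, with $i<b$, that is not quick. If $\tau_{k_i}>n^2$,
all its extensions are counted in $g_{i+1}$. Otherwise $v_{k_i}$ is early, so more
than $b$ positions have exposure time greater than $b$. By Lemma~\ref{lem:delay},
each of them gives an extension counted in $g_{i+1}$. In both cases at least a
fraction $b/(2n)$ of the extensions is counted. Hence
\[
  g_{i+1}\ge\bigl(g_i-2^{-\Delta/2}\bigr)\frac b{2n}.
\]
By~\eqref{eq:b} we have $(b/4n)^i\ge2^{-\Delta/10}\ge2\cdot2^{-\Delta/2}$ for all
$i\le b$. Induction now gives $g_i\ge(b/4n)^i$. In particular $g_b>0$.
\end{proof}

\section{The Randomized Strategy}\label{sec:upper}

Randomization improves both terms of the deterministic upper bound.

\begin{theorem}\label{thm:upper}
Let $S\ge n+\log(n+2)$. The randomized query complexity of \LO{} with $S$ bits of
memory is $O(n\log\log n+\Delta^{5/2}/\sqrt n)$.
\end{theorem}

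For the second term, we use a blind set only while $k$ is close to $2n/3$, and we
choose it at random, so that it is rarely hit. For the first term, we need a
faster way to extend a record that uses little additional memory. It is given by
the next lemma, which we prove in Sections~\ref{sec:overview}
to~\ref{sec:failures}.

\begin{lemma}\label{lem:extend}
Let $B\subseteq[n]$ and $0\le k_0<k'\le n$, and let $\eta$ be the number of indices
$j\in(k_0,k']$ with $\pi(j)\in B$. The procedure \Extend{} turns a $(B,k_0)$-record
into a $(B,k')$-record with an expected number of
\[
  O\bigl(n\log\log n+\eta\,(|B|+n^{1/3})\bigr)
\]
queries. Apart from the description of $B$, it stores a $(B,k)$-record for some
$k_0\le k\le k'$ and a workspace of $O(n^{1/3}\log n)$ bits.
\end{lemma}

\subsection{A High Level View of the Extension Procedure}\label{sec:overview}

Instead of learning one label completely before turning to the next, we learn
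many labels together. The labels are now random. Identify $\{0,1\}^L$ with the
field of $2^L$ elements, so that addition is bitwise, and identify $[n]$ with a
subset of this field. Draw a uniformly random element $\alpha\ne0$ and give
position $p$ the label $h(p):=\alpha p$. For $p\ne p'$, the difference $h(p)-h(p')$
is a uniformly random nonzero element. So the labels are distinct, and
\begin{equation}\label{eq:hash}
  \Pr[h(p)\text{ and }h(p')\text{ agree in their first }\ell\text{ bits}]
  =\frac{2^{L-\ell}-1}{2^L-1}\le2^{-\ell}.
\end{equation}

Let $I=O(\log\log n)$ be the least integer with $3\cdot2^I\ge L$. For $0\le i\le I$
put
\[
  m_i:=2^{2^i},\qquad\ell_i:=\min\{3\cdot2^i,L\}.
\]
For $i<I$ we have $m_i^3=2^{\ell_i}<2n$ and $m_0+\dots+m_i\le2m_i=O(n^{1/3})$.

The procedure keeps a $(B,k)$-record $w$ and a counter $s\ge k$. The indices
$k+1,\dots,s$ are \emph{pending}. Each pending index $j$ is on a \emph{level}
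$i\in[0..I-1]$. We store this level, the bit $z_{\pi(j)}$, and the word $\gamma_j$
formed by the first $\ell_i$ bits of $h(\pi(j))$. A star $p$ is \emph{owned} by the
smallest pending $j$ for which $h(p)$ begins with $\gamma_j$. If there is no such
$j$, it is \emph{unowned}. We maintain two invariants.
\begin{compactenum}[\hspace{\parindent}(1)]
\item The levels of $k+1,\dots,s$ form a non-increasing sequence.
\item For every pending $j$, the position $\pi(j)$ is a star and is owned by $j$.
\end{compactenum}
Let $w[\beta]$ now denote the string obtained from $w$ by putting $z_{\pi(j)}$ on the
stars owned by $j$, for each pending $j$, and $\beta$ on the unowned stars. By
invariant (2), both $w[0]$ and $w[1]$ have score at least $s$. Exactly one of them
has score $s$ if and only if $\pi(s+1)$ is an unowned star.

If this is the case, we know $z_{\pi(s+1)}$. We learn the first $\ell_0=3$ bits of
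$h(\pi(s+1))$ with three queries as in Case 1 of Section~\ref{sec:det}, varying
only the unowned stars. The index $s+1$ then becomes pending on level $0$, and both
invariants continue to hold.

A call $\Promote(i)$ moves all indices of level $i$ to level $i+1$ by lengthening
their words. Indices that reach level $I$ have complete labels and are entered
into the record. We promote level $i$ when it holds at least $m_i$ indices. We also
promote the lowest non-empty level when $\pi(s+1)$ is not an unowned star. If this
is level $i$, we speak of a \emph{failure on level $i$}. If $\pi(s+1)$ is not an
unowned star and no index is pending, then $k=s$ and $\pi(s+1)\in B$, and we proceed
as in Case 2 of Section~\ref{sec:det}. Algorithm~\ref{alg:extend} summarizes the
procedure.

\begin{algorithm2e}[t]
\textbf{Input:} a blind set $B$, a $(B,k_0)$-record $w$, and a target $k'$\;
Draw $\alpha$, and set $k\leftarrow k_0$ and $s\leftarrow k_0$\;
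\While{$s<k'$}{
  Ask $w[0]$ and $w[1]$\;
  \uIf{exactly one of the two scores is $s$}{
    Learn $\gamma_{s+1}$, put $s+1$ on level $0$, and increase $s$ by one\;
    \For{$i=0,\dots,I-1$}{
      Call $\Promote(i)$ if level $i$ holds at least $m_i$ indices\;
    }
  }
  \uElseIf{some index is pending}{
    Call $\Promote(i)$ for the lowest non-empty level $i$ (a failure)\;
  }
  \Else{
    Apply Case 2 of Section~\ref{sec:det}, and increase $k$ and $s$ by one\;
  }
}
\For{$i=0,\dots,I-1$}{
  Call $\Promote(i)$ if level $i$ is non-empty\;
}
\caption{The procedure \Extend.}
\label{alg:extend}
\end{algorithm2e}

\subsection{Promotions}

\begin{lemma}\label{lem:promote}
If level $i$ holds $g$ indices, then $\Promote(i)$ can be carried out with at most
$3(g+m_i)$ queries, preserving both invariants.
\end{lemma}

\begin{proof}
Each word has to grow by $\ell_{i+1}-\ell_i\le3\cdot2^i$ bits. We make at most three
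passes, each of which appends the same number $d\le2^i$ of bits to all $g$ words.

At the beginning of a pass, the $g$ indices are \emph{unserved}. We go through the
words $\xi\in\{0,1\}^d$. For the current $\xi$, take $w[0]$ and flip, for every
unserved $j$, the stars owned by $j$ whose label begins with $\gamma_j\xi$. The
resulting query is correct on $P_k$. By invariant (2), it is wrong in the position
$\pi(j)$ of a pending index $j$ if and only if $j$ is unserved and $h(\pi(j))$ begins
with $\gamma_j\xi$. A score $j-1<s$ identifies such an index. In this case we append
$\xi$ to $\gamma_j$, declare $j$ served, and repeat with the same $\xi$. A score of at
least $s$ shows that no such index is left, and we turn to the next $\xi$. Every
query serves an index or disposes of a word. So the pass serves all indices with
at most $g+2^d\le g+m_i$ queries.

Invariant (2) holds throughout: $h(\pi(j))$ always begins with $\gamma_j$, and a label
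that does not begin with the word of a smaller index cannot begin with an
extension of that word. Invariant (1) is preserved because the whole level moves
up by one. If $i+1=I$, the promoted indices are $k+1,\dots,k+g$ by invariant (1),
and their positions are now known. We write their bits into $w$ and increase $k$
by $g$. The remaining pending indices still satisfy both invariants.
\end{proof}

\subsection{Failures}\label{sec:failures}

\emph{Round $s$} consists of the iterations of the while-loop that start with this
value of the counter. At the beginning of each round, every level $i$ holds fewer
than $m_i$ indices. Each level fails at most once per round, since the lowest
non-empty level rises with every failure.

\begin{lemma}\label{lem:failure}
Fix the secret and a round $s$ with $\pi(s+1)\notin B$. The probability of a failure
on level $i$ in round $s$ is at most $4/m_i^2$.
\end{lemma}

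\begin{proof}
The position $\pi(s+1)$ is a star. When level $i$ fails, this star is owned by a
pending index $j$ on some level $i'\ge i$. So the labels of $\pi(j)$ and $\pi(s+1)$
agree in their first $\ell_{i'}$ bits. At the beginning of the round, $j$ was on one
of the levels $0,\dots,i'$. These levels held fewer than $2m_{i'}$ indices, and by
invariant (1) they held the largest pending ones. Thus $s-2m_{i'}<j\le s$. A union
bound over $i'$ and $j$, using~\eqref{eq:hash}, gives a probability of at most
$\sum_{i'=i}^{I-1}2m_{i'}\cdot m_{i'}^{-3}\le4/m_i^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
There are never more than $O(n^{1/3})$ pending indices. We store $O(\log n)$ bits
for each of them, together with $\alpha$ and a constant number of counters. This
proves the bound on the workspace.

Every index is promoted at most $I$ times, so the terms $3g$ in
Lemma~\ref{lem:promote} add up to at most $3In$. The same bound holds for the terms
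$3m_i$ of the promotions with $g\ge m_i$. The terms $3m_i$ of the promotions after the
while-loop add up to $O(n^{1/3})$. Apart from promotions, the last iteration of a
round takes five queries, or at most $|B|+2$ if $\pi(s+1)\in B$.

It remains to pay $3m_i+2$ queries for each failure on level $i$. In each of the
$\eta$ rounds with $\pi(s+1)\in B$, these add up to $O(n^{1/3})$. In any other round
their expected sum is at most $\sum_i(3m_i+2)\cdot4/m_i^2=O(1)$ by
Lemma~\ref{lem:failure}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\Delta>n/10$, the claimed bound is quadratic and randomized local search achieves
it. If $\Delta<n^{3/5}$, we may replace $\Delta$ by $n^{3/5}$, which uses less memory and
does not change the order of the bound. So let $n^{3/5}\le\Delta\le n/10$, and put
\[
  k_1:=\lfloor2n/3-\sqrt{n\Delta}\rfloor,\qquad k_2:=\lceil2n/3+\sqrt{n\Delta}\rceil.
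\]
Then $0<k_1<k_2<n$. The strategy has four parts.
\begin{compactenum}[\hspace{\parindent}Part 1:]
\item Extend the $(\emptyset,0)$-record $*^n$ to an $(\emptyset,k_1)$-record.
\item Let $B$ consist of $\lceil4\Delta\rceil$ cyclically consecutive positions, starting
  at a uniformly random one. Replace the stars in $B$ by zeros. This gives a
  $(B,k_1)$-record. Extend it to a $(B,k_2)$-record.
\item For each $p\in B$, ask $w[0]$ with position $p$ flipped. The score is at least
  $k_2$ if and only if $p\notin P_{k_2}$, and in this case we make $p$ a star. The result
  is an $(\emptyset,k_2)$-record.
\item Extend it to the $(\emptyset,n)$-record $z$, and ask $z$.
\end{compactenum}
In Part 2 we have $\E[\eta]=(k_2-k_1)|B|/n=O(\Delta^{3/2}/\sqrt n)$ for every secret,
and $|B|+n^{1/3}=O(\Delta)$. In Parts 1 and 4 we have $\eta=0$, and Part 3 takes at most
$n$ queries. Lemma~\ref{lem:extend} now gives the claimed number of queries.

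In Part 1 the word $w$ has at most $k_1$ letters other than $*$, and in Parts 3 and 4
it has at least $k_2$. By Lemma~\ref{lem:binomial}, there are at most
$2\cdot3^n4^{-\Delta}$ such words. In Part 2 there are at most $3^n4^{-\Delta}$ possible
words for each of the $n$ choices of $B$, by~\eqref{eq:blind}. As $\Delta\ge n^{3/5}$, the
number of states is at most
\[
  3^n4^{-\Delta}\,2^{O(n^{1/3}\log n)}\le3^n2^{-\Delta}=2^S.
\]
This proves the theorem.\qed

\subsection{Two Stored Search Points}\label{sec:two}

Two strings have more than $n\log3$ bits. This alone does not yield a fast $(2+1)$
memory-restricted algorithm, because such an algorithm can store only strings that
it has asked, can replace only one of them per step, and is not told which is which.

\begin{theorem}\label{thm:two}
For every $\mu\ge2$, the $(\mu+1)$ memory-restricted black-box complexity of \LO{} is
$\Theta(n\log\log n)$.
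\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:known}. For the upper bound, let
$d:=\lceil\sqrt n\rceil$ and $B:=[d]$. Consider the strategy that extends the
$(B,0)$-record $0^d*^{n-d}$ to the $(B,n)$-record and asks the result. By
Lemma~\ref{lem:extend} with $\eta=d$, it needs $O(n\log\log n)$ expected queries.
Once $\alpha$ is drawn it is deterministic, and its first query is $0^n$. We simulate
it with two stored strings.

Consider a state with record $w$. Let $x$ be the query asked last (initially
$x=0^n$), and let $x'$ be the query to be asked next. When a query is asked, it agrees
with the record on all non-star positions, except for at most one flip in $B$.
Processing its score changes the record in $O(n^{1/3})$ positions, and inside $B$ only
by adopting that flip. Hence $x$ and $x'$ each differ from $w$ in $O(n^{1/3})$ non-star
positions, at most one of which lies in $B$.

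The \emph{tag} of a string is the number of ones among its first ten bits, read
modulo $11$. The tags of $x$ and $x'$ differ by at most two. We define a string $y$, the
\emph{note} of the state, as follows.
\begin{compactitem}
\item For $p>d$, we set $y_p=1$ if and only if $p$ is a star.
\item Positions $11,\dots,d$ encode the workspace and the list of pairs $(p,w_p)$ for all
  non-star positions $p$ in which $x$ or $x'$ differs from $w$. This takes
  $O(n^{1/3}\log n)\le d-10$ bits.
\item The first ten bits are chosen so that the tag of $y$ is the tag of $x$ plus $3$.
\end{compactitem}
The memory will hold either $\{x,y\}$ or $\{x',y\}$. In both cases the tag of the note
minus the tag of the other string lies in $\{1,\dots,5\}$ modulo $11$, while the opposite
difference lies in $\{6,\dots,10\}$. So the note can be recognized. The record can then
be restored: its stars and the listed letters come from $y$, and all other letters come
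from the other string. Thus the memory determines the state, and with it $x'$.

The algorithm acts as follows. If the string stored beside the note is not $x'$, it
asks $x'$ and keeps it in place of that string. If it is $x'$, then the score of $x'$ is
in memory. The algorithm then computes the next state, asks the note of that state,
and keeps it in place of the old note. With an empty memory it asks and stores
$0^n$. With one stored string it draws $\alpha$, and asks and stores the note of the
initial state. After these two steps, each simulated query costs at most two queries.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We show that the strategy of Section~\ref{sec:upper} is optimal up to a constant
factor.

\begin{theorem}\label{thm:lower}
For every $S\ge0$, the randomized query complexity of \LO{} with $S$ bits of memory is
$\Omega(n\log\log n+\Delta^{5/2}/\sqrt n)$.

More precisely, there is a constant $c>0$ with the following property. If
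$\Delta\ge n^{3/5}$ and the secret is uniformly random, then the probability of receiving
a score of at least $2n/3$ within the first $c\,\Delta^{5/2}/\sqrt n$ queries is at most
\[
  \exp\bigl(-c\,\Delta^{5/2}/n^{3/2}\bigr)+2^{-\Delta/5}.
\]
This holds for every probability distribution over programs with $S$ bits of memory.
\end{theorem}

The first statement follows from the second and Theorem~\ref{thm:known}. Indeed, for
$\Delta<n^{3/5}$ we have $\Delta^{5/2}/\sqrt n<n$, and for $\Delta\ge n^{3/5}$ the displayed
probability is at most $e^{-c}+o(1)$. By averaging, it suffices to prove the second
statement for one fixed program.

\paragraph{Hard Distribution.}
Let the secret be uniformly random, and let $\omega_k$ be its $k$-prefix. Given
$\omega_k$, the position $\pi(k+1)$ is uniform outside $P_k$, and the bit $z_{\pi(k+1)}$ is
uniform and independent of it. We consider the scores in the set
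\[
  K:=\{k\in\mathbb Z\mid2n/3-\sqrt{n\Delta}/4\le k<2n/3\}.
\]
Since $n^{3/5}\le\Delta\le n\log3$, we have $K\subseteq[n-1]$ and $|K|\ge\sqrt{n\Delta}/5$.

\subsection{Easy Prefixes}

Put $a:=\Delta/320$. We call a $k$-prefix $\omega$ \emph{easy} if some early node $v$ fits
it and has $\area(v,\omega)\le a^2$. Since the definition ranges over all early nodes, we
need not know how the program chooses what to remember.

\begin{lemma}\label{lem:easy}
The probability that $\omega_k$ is easy for some $k\in K$ is at most $2^{-\Delta/5}$.
\end{lemma}

\begin{proof}
Let $k\in K$. By Corollary~\ref{cor:area}, at most $n^22^S\cdot k!\,2^{\Delta/4}$ of the
$k!\,N_k$ prefixes are easy. Lemma~\ref{lem:binomial} gives
$N_k\ge3^n2^{-\Delta/2}/(n+1)$, and $2^S=3^n2^{-\Delta}$. So $\omega_k$ is easy with
probability at most $n^2(n+1)2^{-\Delta/4}$. A union bound over $K$ completes the proof.
\end{proof}

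\subsection{Concluding the Proof of Theorem~\ref{thm:lower}}

For $k\in K$, call $\omega_k$ \emph{regular} if it is not easy and $\tau_k\le n^2$. This
depends only on $\omega_k$. If $\omega_k$ is regular, consider the trial run of $v_k$ on
$\omega_k$, write $p=\pi(k+1)$, and let
\[
  X_k:=\begin{cases}\min\{\ex(p),H\}&\text{if }z_p\ne x^0_p,\\0&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:delay}, we then have $\tau_{k+1}-\tau_k\ge X_k$. If $\omega_k$ is not
regular, let $X_k:=H$. In either case $X_k$ lies in $[0,H]$ and is determined by
$\omega_{k+1}$.

For a regular prefix, $v_k$ is an early node that fits it, and the prefix is not easy.
Therefore
\[
  \E[X_k\mid\omega_k]=\frac{\area(v_k,\omega_k)}{2(n-k)}\ge\frac{a^2}{2n}.
\]
The same lower bound holds for the other prefixes, because $H\ge n\ge a^2/(2n)$. From
$e^{-t}\le1-t/2$ for $t\in[0,1]$ we obtain
\[
  \E\bigl[e^{-X_k/H}\bigm|\omega_k\bigr]\le\exp\Bigl(-\frac{a^2}{4nH}\Bigr).
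\]
Put $X:=\sum_{k\in K}X_k$ and $M:=|K|a^2/(2n)$. Conditioning on the prefixes one after the
other gives $\E[e^{-X/H}]\le e^{-M/(2H)}$. By Markov's inequality,
\begin{equation}\label{eq:tail}
  \Pr[X\le M/4]\le e^{-M/(4H)}\le e^{-M/(8n)}.
\end{equation}

Let $\tau:=\tau_{\lceil2n/3\rceil}$. Suppose that $\tau\le M/4$ and that no $\omega_k$ with
$k\in K$ is easy. As $M\le n^2$, all these prefixes are regular. Hence
$X\le\sum_{k\in K}(\tau_{k+1}-\tau_k)\le\tau\le M/4$. With Lemma~\ref{lem:easy}
and~\eqref{eq:tail} we conclude that
\[
  \Pr[\tau\le M/4]\le e^{-M/(8n)}+2^{-\Delta/5}.
\]
Finally, $M\ge\Delta^{5/2}/(10\cdot320^2\sqrt n)$, so Theorem~\ref{thm:lower} holds with
$c=1/(80\cdot320^2)$.\qed

\medskip
The conjecture of Doerr and Lengler is a special case.

\begin{corollary}\label{cor:one}
The $(1+1)$ memory-restricted black-box complexity of \LO{} is $\Theta(n^2)$. On a
uniformly random secret, every $(1+1)$ memory-restricted algorithm needs
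$\Omega(n^2)$ queries with probability $1-e^{-\Omega(n)}$. This remains true if the
algorithm is given $0.58\,n$ additional bits of memory.
\end{corollary}

\begin{proof}
Randomized local search gives the upper bound. Even with the additional bits, we have
$S\le1.58\,n+\log(n+2)$. Since $\log3>1.584$, the deficit is $\Omega(n)$, and
Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{thebibliography}{10}

\bibitem{AADDLM}
P.~Afshani, M.~Agrawal, B.~Doerr, C.~Doerr, K.~G. Larsen, and K.~Mehlhorn.
The query complexity of a permutation-based variant of Mastermind.
\emph{Discrete Applied Mathematics}, 260:28--50, 2019. arXiv:1812.08480.

\bibitem{BC}
A.~Borodin and S.~Cook.
A time-space tradeoff for sorting on a general sequential model of computation.
\emph{SIAM Journal on Computing}, 11:287--297, 1982.

\bibitem{CW}
J.~L. Carter and M.~N. Wegman.
Universal classes of hash functions.
\emph{Journal of Computer and System Sciences}, 18:143--154, 1979.

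\bibitem{DJKLWW}
B.~Doerr, D.~Johannsen, T.~K\"otzing, P.~K. Lehre, M.~Wagner, and C.~Winzen.
Faster black-box algorithms through higher arity operators.
In \emph{Foundations of Genetic Algorithms (FOGA)}, 2011. arXiv:1012.0952.

\bibitem{DWbarrier}
B.~Doerr and C.~Winzen.
Black-box complexity: Breaking the $O(n\log n)$ barrier of LeadingOnes.
In \emph{Artificial Evolution (EA 2011)}, 2012. arXiv:1210.6465.

\bibitem{DWmemory}
B.~Doerr and C.~Winzen.
Playing Mastermind with constant-size memory.
\emph{Theory of Computing Systems}, 55:658--684, 2014. arXiv:1110.3619.

\bibitem{Survey}
C.~Doerr.
Complexity theory for discrete black-box optimization heuristics.
In \emph{Theory of Evolutionary Computation}. Springer, 2020. arXiv:1801.02037.

\bibitem{DL}
C.~Doerr and J.~Lengler.
The $(1+1)$ elitist black-box complexity of LeadingOnes.
\emph{Algorithmica}, 80:1579--1603, 2018. arXiv:1604.02355.

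\bibitem{DJW}
S.~Droste, T.~Jansen, and I.~Wegener.
Upper and lower bounds for randomized search heuristics in black-box optimization.
\emph{Theory of Computing Systems}, 39:525--544, 2006.

\bibitem{LW}
P.~K. Lehre and C.~Witt.
Black-box search by unbiased variation.
\emph{Algorithmica}, 64:623--642, 2012.

\end{thebibliography}

\end{document}
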